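# Alternating step sizes can raise the order of convergence of a modified and relaxed hybrid steepest-descent method

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified and relaxed hybrid steepest-descent (MRHSD) method is known to converge under two conditions on its parameters. The first requires the ratio of consecutive step sizes to tend to one, and the second does not. We ask whether this freedom can improve the order of convergence. We study the implementation that composes two projections to find the nearest positive semidefinite matrix in a box, assuming that the box contains a positive definite matrix and that the data are infeasible. First, each such problem has a rational exponent $\theta\in(1/2,1]$, which is the best order attainable when the three steps of the method share a nonincreasing step size. Second, for every rational $\theta\in(1/2,1)$ we construct a problem on which the best order under the first condition is exactly $\theta$, whereas suitable alternating step sizes give an error $O(1/k)$. The ratio of the best orders under the two conditions is thus always less than two, but can be arbitrarily close to two. Finally, as the size of the matrices varies, every rational exponent in $(1/2,1]$ occurs for correlation matrices whose off-diagonal entries are confined to $[-0.1,0.1]$.

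**Keywords:** hybrid steepest-descent method, variational inequalities, order of convergence, alternating step sizes, nearest correlation matrix

## 1 Introduction

Given a closed convex set $K$ in a real Hilbert space and a Lipschitz, strongly monotone operator $F$, the variational inequality $VI(F,K)$ asks for

$$x^*\in K\quad\text{with}\quad\langle x-x^*,F(x^*)\rangle\ge0\quad\forall x\in K.$$

Yamada's hybrid steepest-descent method [1] solves it by means of a nonexpansive mapping $T$ with fixed point set $K$, in place of the projection $P_K$. Xu and Kim [2] weakened the assumptions on the step sizes, and Ding et al. [3] introduced a three-step version. The MRHSD method of [4] is a modification of the latter. Its convergence was proved in [4] under Condition 3.1 below, which requires $\lambda_k/\lambda_{k+1}\to1$. Using a lemma of Suzuki [5], Xu [6] obtained convergence under Condition 3.2, in which a nonvanishing relaxation replaces that requirement.

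In [6] the method is implemented for $F(X)=X-C$, that is, for

$$\min\left\{\tfrac12\|X-C\|^2: X\in K=S^n_+\cap B\right\},\qquad T=P_{S^n_+}P_B,\tag{1}$$

where $S^n_+$ is the positive semidefinite cone and $B=\{X=X^T:H_L\le X\le H_U\}$ is an entrywise box. The experiments there favour Condition 3.2, but they all use decreasing step sizes. Can the irregular step sizes that only Condition 3.2 permits achieve an order of convergence that is impossible under Condition 3.1?

To make the question precise, let $X^*$ solve (1). Let $\omega_1$ be the supremum of the numbers $\vartheta$ such that $\|X_k-X^*\|=O(k^{-\vartheta})$ for some starting point and some parameters satisfying Condition 3.1. Define $\omega_2$ in the same way for Condition 3.2.

The closest known rates concern Halpern's iteration [7], which is a special case of the method for (1). Lieder [8] found the sharp $O(1/k)$ bound for its residual. For the error itself, Barros et al. [9] obtained rates under Hölder error bounds, with step ratios tending to one. For a linear error bound their rate is $O(k^{-1/2})$. Nonconstant step sizes are known to accelerate gradient and momentum methods [10,11], but those results concern steps that do not tend to zero. Fractional exponents in degenerate semidefinite problems appear in Sturm's error bounds [12], in the sensitivity example with exponent $2/3$ in [13, Example 4.54], and in the algebraic study of the central path [14].

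We prove three results, assuming that $B$ contains a positive definite matrix and that $C\notin K$ is symmetric. First, each problem (1) has a rational exponent $\theta>1/2$, and $\theta\le\omega_1,\omega_2\le1$. Second, for every rational $\theta\in(1/2,1)$ there is a problem with

$$\omega_1=\theta,\qquad\omega_2=1.$$

This answers the question, and shows that the supremum of $\omega_2/\omega_1$ is $2$. Third, every rational exponent in $(1/2,1]$ occurs, for some $n$, on the box used in the experiments of [6]. Thus the exponent $1/2$ of [9] can be improved for each problem (1), but not uniformly over these problems.

Section 2 collects auxiliary lemmas. Sections 3, 4 and 5 prove the three results in turn, and Section 6 discusses their scope.

## 2 Preliminaries

We work with real symmetric matrices, the trace inner product and the Frobenius norm. Write $U_+=P_{S^n_+}U$ and $U_-=U_+-U$, so that $U_\pm\succeq0$ and $U_+U_-=0$. An *instance* is a pair $(B,C)$ in which $B$ is a bounded box containing a positive definite matrix and $C\notin K$. Put

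$$T_sX=TX-sF(TX)=(1-s)TX+sC.$$

For every $X^*\succeq0$ we have $X^*U_-=(X^*-U_+)U_-$, and hence

$$\|X^*U_-\|\le\|U-X^*\|\,\|U_-\|.\tag{2}$$

The first three lemmas are standard.

**Lemma 1** [15] *If $u_k\ge0$ and $u_{k+1}\le(1-\nu/k)u_k+O(k^{-1-\vartheta})$ with $\nu>\vartheta>0$, then $u_k=O(k^{-\vartheta})$.*

**Lemma 2** (Puiseux expansion, see [16]) *A bounded semialgebraic function on $(0,1)$ is given near $0$ by a convergent power series in $s^{1/m}$ for some positive integer $m$.*

**Lemma 3** *(1) For each instance there is $\chi<1$ such that, for all $X$,*

$$\operatorname{dist}(TX,K)\le\chi\operatorname{dist}(X,K),\quad\|X-TX\|\le2\operatorname{dist}(X,K),\quad\|(P_BX)_-\|\le\operatorname{dist}(X,K).$$

*(2) If $X\succeq0$ and the columns of $Q$ are an orthonormal basis of $\ker X$, then $(X+hW)_-=hQ(Q^TWQ)_-Q^T+O(h^2)$ as $h\downarrow0$.*

*Proof.* (1) Let $X^\circ\in B$ satisfy $X^\circ\succeq\mu I$ with $\mu>0$. Put $U=P_BX$ and $h=\|U_-\|$. Since $(\mu U+hX^\circ)/(\mu+h)\in K$, we have $\operatorname{dist}(U,K)\le\kappa h$ for a constant $\kappa>1$. Therefore

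$$\operatorname{dist}(U_+,K)^2\le\operatorname{dist}(U,K)^2-h^2\le(1-\kappa^{-2})\operatorname{dist}(U,K)^2.$$

As $h\le\operatorname{dist}(U,K)\le\operatorname{dist}(X,K)$, the first and third inequalities follow. The second holds because $T$ is nonexpansive and fixes $K$ pointwise.

(2) Write $X=\operatorname{diag}(X_1,0)$ with $X_1\succ0$. Let $A$ be skew-symmetric, with zero diagonal blocks and $A_{12}=X_1^{-1}W_{12}$. Then

$$e^{hA}(X+hW)e^{-hA}=\operatorname{diag}(X_1+hW_{11},hW_{22})+O(h^2).$$

The claim follows because $U\mapsto U_-$ is nonexpansive and commutes with orthogonal conjugation. ∎

A *multiplier* is a matrix $\Lambda\succeq0$ with $\langle\Lambda,X^*\rangle=0$ and $P_B(C+\Lambda)=X^*$. By Slater's condition, the multipliers form a nonempty closed convex set. Let $\Lambda^*$ be its element of least norm. For $0<s<1$, let $X(s)$ be the fixed point of the contraction $T_s$; this is Browder's curve [17].

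**Lemma 4** *Put $\varepsilon=s/(1-s)$, $U=P_BX(s)$ and $\Lambda=U_-/\varepsilon$. As $s\downarrow0$, we have $\Lambda\to\Lambda^*$, $X(s)=U+O(s)$, and*

$$U=P_B(C+\Lambda),\qquad\|U-X^*\|^2\le\varepsilon\langle\Lambda^*,\Lambda^*-\Lambda\rangle.\tag{3}$$

*Moreover, there is a rational number $\theta\in(1/2,1]$, called the exponent of the instance, such that*

$$\|X(s)-X^*\|\asymp s^\theta,\qquad\|X'(s)\|=O(s^{\theta-1}).\tag{4}$$

*Proof.* The fixed point equation reads $X(s)=U+s(C+\Lambda-U)$. Since $X(s)-U$ is normal to $B$ at $U$, we get $U=P_B(C+\Lambda)$. Firm nonexpansiveness of $P_B$ gives

$$\|U-X^*\|^2\le\langle U-X^*,\Lambda-\Lambda^*\rangle=\varepsilon\langle\Lambda,\Lambda^*-\Lambda\rangle-\langle U_+,\Lambda^*\rangle-\langle X^*,\Lambda\rangle\le\varepsilon\langle\Lambda,\Lambda^*-\Lambda\rangle.$$

This proves (3), and shows that $\|\Lambda\|\le\|\Lambda^*\|$ and $U\to X^*$. Every cluster point of $\Lambda$ is a multiplier, so $\Lambda\to\Lambda^*$. Hence $\|X(s)-X^*\|=o(s^{1/2})$. On the other hand,

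$$2\|X(s)-X^*\|\ge\|X(s)-TX(s)\|=s\|C-TX(s)\|\sim s\|C-X^*\|.$$

The curve $X(s)$ is semialgebraic, so Lemma 2 yields (4). ∎

## 3 Convergence rate theorem

We recall the method for problem (1), together with the two conditions.

**Algorithm** [4,6]

Choose $t,\rho,\gamma\in(0,2)$, $\alpha_k\in[0,1)$, $\beta_k,\gamma_k\in[0,1]$ and $\lambda_k,\lambda'_k,\lambda''_k\in(0,1)$. Put $s_k=t\lambda_{k+1}$, $s'_k=\rho\lambda'_{k+1}$, $s''_k=\gamma\lambda''_{k+1}$ and $\tau_k=1-\alpha_k$. From any $X_0$, compute

$$\begin{aligned}\bar X_k&=\gamma_kX_k+(1-\gamma_k)T_{s''_k}X_k,\\ \tilde X_k&=\beta_kX_k+(1-\beta_k)T_{s'_k}\bar X_k,\\ X_{k+1}&=\alpha_k\bar X_k+\tau_kT_{s_k}\tilde X_k.\end{aligned}$$

Both conditions require $\beta_k\to1$, $\gamma_k\to1$, $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $\lambda_k\ge\max\{\lambda'_k,\lambda''_k\}$. Their further requirements are as follows.

**Condition 3.1** The sequences $\alpha_k,\beta_k,\gamma_k$ have bounded variation, $\alpha_k\to0$, and $\lambda_k/\lambda_{k+1}\to1$.

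**Condition 3.2** $0<\liminf\alpha_k\le\limsup\alpha_k<1$.

In either case $\tau_k\ge\underline\tau>0$ and $s'_k,s''_k=O(s_k)$. Write $X_{k+1}=\Phi_kX_k$. For large $k$, the mapping $\Phi_k$ has Lipschitz constant at most $1-\tau_ks_k$.

**Theorem 1** *Consider an instance with exponent $\theta$ and any starting point, and assume Condition 3.1 or 3.2.*

1. *The series $\sum\|X_k-X^*\|$ diverges.*
2. *If $s_k=s'_k=s''_k=c/k$ for large $k$ and $c\liminf\tau_k>\theta$, then $\|X_k-X^*\|=O(k^{-\theta})$.*
3. *If $s_k=s'_k=s''_k$ is eventually nonincreasing, then $\|X_k-X^*\|$ is not $O(k^{-\vartheta})$ for any $\vartheta>\theta$.*

*In particular, $1/2<\theta\le\omega_i\le1$ for $i=1,2$.*

*Proof.* Put $Y_k=X_k-X^*$ and $D_k=X(s_k)-X^*$.

**Step 1.** We have $T_sX-X^*=s(C-X^*)+O(\|X-X^*\|)$. Since $\beta_k,\gamma_k\to1$, it follows that $Y_{k+1}=\tau_ks_k(C-X^*)+O(\|Y_k\|)+o(s_k)$. Thus

$$s_k=O(\|Y_k\|+\|Y_{k+1}\|),\tag{5}$$

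which proves part 1.

**Step 2.** When the three step sizes agree, $\Phi_k$ fixes $X(s_k)$, so

$$\|Y_{k+1}-D_k\|\le(1-\tau_ks_k)\|Y_k-D_k\|.\tag{6}$$

For $s_k=c/k$, (4) gives $\|D_{k+1}-D_k\|=O(k^{-1-\theta})$. Lemma 1 applied to $\|Y_k-D_k\|$ proves part 2.

**Step 3.** In the setting of part 3, suppose that $\|Y_k\|=O(k^{-\vartheta})$ with $\vartheta>\theta$. Choose $\delta\in(0,1)$ with $\delta(1+\theta)<\vartheta-\theta$. The sequence $2^{i(1+\delta)}s_{2^i}$ is unbounded, since $\sum s_k=\infty$. Its record values give infinitely many $N$ with

$$s_{2N}\ge s_N/4,\qquad s_{2N}\ge(2N)^{-1-\delta}.$$

For $N\le k\le2N$ we then have $\|D_k\|\asymp s_N^\theta$ and $\|Y_k\|=o(s_N^\theta)$. By (4) and monotonicity, the total variation of $D_k$ on this range is $O(s_N^\theta)$. Inequality (6) implies

$$\underline\tau s_k\|Y_k-D_k\|^2\le\|Y_k\|^2-\|Y_{k+1}\|^2+2\langle Y_{k+1}-Y_k,D_k\rangle.$$

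Summation by parts over $N\le k<2N$ gives $Ns_N^{1+2\theta}=O(N^{-\vartheta}s_N^\theta)$. Hence $N^{-\theta-\delta(1+\theta)}=O(N^{-\vartheta})$, a contradiction.

The last assertion follows from parts 1 and 2, with $c=3$, $\beta_k=\gamma_k=1$, and $\alpha_k=0$ or $\alpha_k=1/2$. ∎

## 4 Alternating step sizes for a class of degenerate problems

We now show that Condition 3.2 can overcome the exponent of an instance. With slowly varying steps, the scaled violation $(P_BX_k)_-/s_k$ must usually be close to the multiplier. In our instances this forces $X_k$ to stay relatively far from $X^*$. With alternating steps, only an average over two iterations has to approach the multiplier.

Fix a rational $\theta\in(1/2,1)$. Write

$$2-1/\theta=p/d,\qquad3\le p<d,\qquad d\ge6\text{ even}.$$

Put $q=\min\{p,d/2\}$ and $J=\{q,\dots,d\}$, so that $3\le q\le p<2q\le d$. For $q\le j<d$ define

$$(j^-,j^+)=\begin{cases}(0,2q),&j=q,\\(j-1,j+1),&j>q.\end{cases}$$

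Then

$$j=\tfrac12(j^-+j^+),\qquad j^2\le\tfrac12\big((j^-)^2+(j^+)^2\big)-1.\tag{7}$$

Such midpoint patterns are familiar from Reznick's mediated sets [18], and we use them through nested $2\times2$ minors, as in [12]. Write $a\odot b=(ab^T+ba^T)/2$ and $E_i=e_ie_i^T$, where the $e_i$ are coordinate vectors.

Consider the following data:

- a matrix $X^*\succeq0$;
- the orthogonal projection $\Pi$ onto the matrices supported on a given symmetric set of off-diagonal positions;
- a matrix $Q$ whose columns form a basis of $\ker X^*$, indexed by a disjoint union $J\cup R$ with $0\in R$;
- a matrix $\Lambda^*=QZ^*Q^T$, where $Z^*$ is positive definite on $R\times R$ and zero elsewhere.

We call these data a *chain* if they have two properties.

**(H1)** The space $\{Z:\Pi(QZQ^T)=0\}$ is spanned by matrices

$$A_j=E_j+2e_{j^-}\odot e_{j^+}+A'_j,\qquad q\le j<d.$$

Each nonzero entry of $A'_j$ either lies in $R\times R$, or has one index in $R\setminus\{0\}$ and the other in $\{j^-,j,j^+\}$.

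**(H2)** The number $\langle\Lambda^*,QA_jQ^T\rangle$ is zero for $j\ne p$ and negative for $j=p$.

Let $P_0$ be the orthogonal projector onto $\ker X^*$. Define $Z(\Lambda)$ by $QZ(\Lambda)Q^T=P_0\Lambda P_0$, and put

$$\operatorname{res}(\Lambda)=\|\Pi(\Lambda-\Lambda^*)\|+\|X^*\Lambda\|.$$

The next three lemmas concern a fixed chain. In the first two, the other quantities vary along a sequence with $r>0$ and $r\to0$.

**Lemma 5** *If $\Lambda\succeq0$ is bounded and $\operatorname{res}(\Lambda)=O(r)$, then*

$$Z(\Lambda)_{jj}=O(r^{j/d})\ \ (j\in J),\qquad\|\Lambda-\Lambda^*\|=O(r^{q/d}),\qquad\langle\Lambda^*,\Lambda-\Lambda^*\rangle=O(r^{p/d}).$$

*Proof.* Let $Z=Z(\Lambda)\succeq0$. Then $\Lambda=QZQ^T+O(r)$, and (H1) gives $Z=Z^*+\sum z_jA_j+O(r)$ for some numbers $z_j$. Thus $Z_{dd}=O(r)$, and both $Z_{jj}$ and $Z_{j^-j^+}$ equal $z_j+O(r)$ for $q\le j<d$.

For $j\in\{0\}\cup J$ put $u_j=\log\big((Z_{jj}+r)r^{-j/d}\big)$. Since $Z_{j^-j^+}^2\le Z_{j^-j^-}Z_{j^+j^+}$, there is a constant $c>0$ with

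$$u_0\le c,\qquad u_d\le c,\qquad u_j\le\tfrac12(u_{j^-}+u_{j^+})+c\quad(q\le j<d).$$

By (7), the function $u_j+2cj^2$ can attain its maximum only at $0$ or $d$. Hence all $u_j$ are bounded above. This gives the first estimate and $z_j=O(r^{j/d})$. The other two estimates follow, the last by (H2). ∎

**Lemma 6** *Let $U-X^*\in\operatorname{ran}\Pi$, $\|U-X^*\|=O(r)$ and $s>0$. Suppose that $\Lambda=U_-/s\to\Lambda^*$ and*

$$Z(\Lambda)_{jj}=O(r^{j/d})\ \ (j\in J),\qquad\langle\Lambda,QA_jQ^T\rangle=O(r^{q/d})\ \ (q\le j<p).$$

*Then $s=O(r^{1/\theta})$.*

*Proof.* Put $Z=Z(\Lambda)$, $A_d=E_d$ and $A=\sum_{j\in J}h^{j^2}r^{j/d}A_j$. We first show that, for a large fixed $h$, eventually $Z+A\succeq0$.

Multiply row and column $j$ by $r^{-j/(2d)}$ for each $j\in J$, and mark the result with a hat. The $J\times J$ block of $\hat Z$ is bounded, and its $R\times R$ block has a positive definite limit. Since $\hat Z\succeq0$, splitting $x=x_R+x_J$ gives $x^T\hat Zx\ge\frac12x_R^T\hat Zx_R-x_J^T\hat Zx_J$. Hence eventually $\hat Z\succeq c_1I_R-c_2I_J$, with constants $c_1,c_2>0$.

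For fixed $h$, the matrix $\hat A$ converges. Its limit has the entry $h^{j^2}$ at $(j,j)$ and at $(j^-,j^+)$. Up to symmetry, its only other possible nonzero entries are of size $O(h^{q^2})$ and lie in $R\times\{2q\}$. Now divide row and column $j$ by $h^{j^2/2}$ for $j\in J$. By (7), this turns $c_1I_R-c_2I_J+\lim\hat A$ into $c_1I_R+I_J+O(1/h)$. That matrix is positive definite for large $h$, which proves the claim.

Consequently,

$$0\le\langle U_+,Q(Z+A)Q^T\rangle=\langle U_+,P_0\Lambda P_0\rangle+\langle U-X^*,QAQ^T\rangle+s\langle\Lambda,QAQ^T\rangle.$$

Since $U_+\Lambda=0$, the first term equals $\langle U_+,(I-P_0)\Lambda(I-P_0)\rangle$. It is $O(r^2)$, because $X^*\Lambda X^*=(X^*-U_+)\Lambda(X^*-U_+)$. By (H1), only $A_d$ contributes to the second term, so this is also $O(r^2)$. Finally, (H2) and $2q>p$ give

$$\langle\Lambda,QAQ^T\rangle=-(c_3+o(1))r^{p/d}$$

with $c_3>0$. Thus $s=O(r^{2-p/d})=O(r^{1/\theta})$. ∎

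**Lemma 7** *Let the box $B$ contain a positive definite matrix, and suppose that*

$$P_B(C+\Lambda)=X^*+\Pi(\Lambda-\Lambda^*)\quad\text{for all }\Lambda\text{ near }\Lambda^*.\tag{8}$$

*Then $(B,C)$ is an instance with solution $X^*$ and exponent $\theta$.*

*Proof.* By (8), the pair $X^*,\Lambda^*$ satisfies the optimality conditions of (1). A multiplier near $\Lambda^*$ has zero residual, so it equals $\Lambda^*$ by Lemma 5. By convexity, $\Lambda^*$ is the only multiplier. As $\Lambda^*\ne0$, we have $C\notin K$.

Take $U,\Lambda,\varepsilon$ from Lemma 4 and put $r=\|U-X^*\|$, which is positive for small $s$ because $U_-\ne0$. By (2), (3) and (8), we have $U-X^*\in\operatorname{ran}\Pi$ and $\operatorname{res}(\Lambda)=O(r)$. Lemma 5 and (3) give $r^2=O(\varepsilon r^{p/d})$, that is, $r=O(\varepsilon^\theta)$. Lemma 5 and (H2) also supply the hypotheses of Lemma 6, so $\varepsilon=O(r^{1/\theta})$. Since $X(s)=U+O(s)$ and $\theta<1$, the exponent is $\theta$. ∎

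**Theorem 2** *Let $\theta\in(1/2,1)$ be rational, $\alpha\in(0,1)$ and $\sigma>1$. There is an instance with exponent $\theta$ that has the following properties for every starting point.*

1. *Assume Condition 3.2 with $\alpha_k=\alpha$, $1-\beta_k=O(1/k)$, $1-\gamma_k=O(1/k)$ and, for large $k$,*
$$s_k=\begin{cases}c/k,&k\text{ odd},\\ \sigma c/k,&k\text{ even},\end{cases}\qquad c(1-\alpha)>1.$$
*Then $\|X_k-X^*\|=O(1/k)$.*
2. *Assume Condition 3.1, or Condition 3.2 together with $\lambda_k/\lambda_{k+1}\to1$. Then $\|X_k-X^*\|$ is not $O(k^{-\vartheta})$ for any $\vartheta>\theta$.*

*In particular, $\omega_1=\theta$ and $\omega_2=1$. The box prescribes a unit diagonal, and each off-diagonal entry either ranges over $[-0.1,0.1]$ or is prescribed within that interval.*

*Proof.* Steps 1 and 2 construct the instance, Step 3 proves part 1, and Steps 4 to 6 prove part 2.

**Step 1. A spanning family.** Let $R=\{0,v,w\}$, where $v,w$ are two new indices. Define $A_j$ as in (H1), with $A'_p=E_0-E_w$ and $A'_j=0$ for $j\ne p$. Let $\mathcal L$ be the orthogonal complement of the $A_j$.

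Suppose that the restriction of $\sum z_jA_j$ to the indices $\{0\}\cup J$ is positive semidefinite. Its $(d,d)$ entry is zero, and a zero entry at $(j^+,j^+)$ forces $z_j=0$. By downward induction, all $z_j$ vanish. Separation from the positive definite cone therefore gives a matrix $\Delta_0\in\mathcal L$ that is supported on $\{0\}\cup J$ and satisfies $\Delta_0\succeq I$ there.

The matrices in $\mathcal L$ whose row $v$ is zero are spanned by:

- $E_d$, $(e_0+e_p)\odot(e_0-e_p)$ and $(e_0+e_w)\odot(e_0+e_w)$;
- $e_i\odot e_{i'}$, where $i,i'\ne v$ are distinct and $\{i,i'\}$ is not a pair $\{j^-,j^+\}$;
- $(e_j+e_{j^-})\odot(e_j-e_{j^+})$ for $q\le j<d$.

Indeed, since $q\ge3$, every pair $\{j,j^\pm\}$ occurs in the second item. Orthogonality to the list therefore means that $Z_{dd}=0$, $Z_{00}=Z_{pp}=-Z_{ww}$, $Z_{jj}=Z_{j^-j^+}$, and the remaining off-diagonal entries vanish. These equations describe the span of the $A_j$.

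Write $\Delta_0/2$ as a sum of nonzero multiples of the listed matrices in which each of them occurs, adding cancelling terms if necessary. Replace each term $a\odot b$ by the two matrices $(a+e_v)\odot(b+e_v)$ and $(a-e_v)\odot(b-e_v)$. Append $e_v\odot(e_v\pm e_i)$ for all $i\ne v$. We obtain matrices $G_l=a_l\odot b_l$, $1\le l\le L$, which span $\mathcal L$ and satisfy

$$(G_l)_{vv}=1,\qquad\Delta:=\sum_lG_l=\Delta_0+LE_v.$$

**Step 2. The instance.** Put $\tau=1-\alpha$. For $0<\eta<1/L$ let

$$Z_1=E_v+\eta(E_0+E_w),\qquad Z_2=(1-\eta L)E_v+\eta E_w,\qquad Z^*=\frac{Z_1+Z_2}{1+\sigma}.$$

The matrices $M_1=-Z_1$ and $M_2=M_1+\eta\Delta$ lie in $\mathcal L$, and $(M_i)_-=Z_i$. Also,

$$D:=Z_1-Z^*=-(Z_2-\sigma Z^*)\longrightarrow\frac{\sigma-1}{\sigma+1}E_v\qquad(\eta\to0).$$

For small $\eta$ we may thus define $\mu_l>0$ by

$$2\tau\mu_l^4\langle G_l,D\rangle=\eta,\tag{9}$$

and $\mu_l\to0$ as $\eta\to0$.

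Let rows $2l-1$ and $2l$ of $Q$ be $\mu_la_l^T$ and $\mu_lb_l^T$. Below them place $m$ copies of

$$m^{-1/2}\Big(I-\sum_l\mu_l^2(a_la_l^T+b_lb_l^T)\Big)^{1/2}.$$

Then $Q^TQ=I$. The largest squared row norm $\zeta$ of $Q$ is as small as we wish if $\eta$ is small and $m$ is large.

Put $P=I-QQ^T$. Since $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})\le\zeta$, the matrix $(P_{ij}^2)$ is within $3\zeta$ of $I$ in the maximum row sum norm. Hence the system $\sum_jP_{ij}^2y_j=1$ has a solution with $y_j=1+O(\zeta)$, where the constant is absolute. The matrix

$$X^*=P\operatorname{diag}(y)P$$

is positive semidefinite, has unit diagonal and has kernel $\operatorname{ran}Q$. Its off-diagonal entries are $O(\zeta)$. Fix $\eta$ and $m$ so that they lie in $(-0.1,0.1)$.

In the box $B$, let the entries at $(2l-1,2l)$ and $(2l,2l-1)$ range over $[-0.1,0.1]$, and fix all other entries at their values in $X^*$. Let $\Pi$ project onto the variable positions, and put

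$$\Lambda^*=QZ^*Q^T,\qquad C=X^*-\Pi\Lambda^*.$$

Since $(QZQ^T)_{2l-1,2l}=\mu_l^2\langle G_l,Z\rangle$, property (H1) holds, $Q^T(\operatorname{ran}\Pi)Q=\mathcal L$, and

$$Q^T\Pi(QZQ^T)Q=\sum_l2\mu_l^4\langle G_l,Z\rangle G_l.\tag{10}$$

Property (H2) holds because $Z^*$ is diagonal and $Z^*_{00}<Z^*_{ww}$. Choose $W\in\operatorname{ran}\Pi$ with $Q^TWQ=\Delta+E_0+E_w\succ0$. For small $h>0$, the matrix $X^*+hW$ is a positive definite element of $B$.

Finally, $P_BX=X^*+\Pi(X-X^*)$ whenever $\Pi(X-X^*)$ is small. This gives (8), so Lemma 7 applies. It also gives, for $X$ near $X^*$,

$$\Pi(T_sX-X)=\Pi\big((P_BX)_--s\Lambda^*\big)+O(s\|X-X^*\|).\tag{11}$$

**Step 3. Alternating steps.** Choose $W_1\in\operatorname{ran}\Pi$ with $Q^TW_1Q=M_1$, and put $W_2=W_1+\tau\Pi(QDQ^T)$. By (9) and (10), $Q^TW_2Q=M_2$. With $\sigma_1=1$ and $\sigma_2=\sigma$, we have

$$W_{3-i}=W_i+\tau\Pi(QZ_iQ^T-\sigma_i\Lambda^*),\qquad i=1,2.$$

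Since $\alpha<1$, there are $V_1,V_2\in\ker\Pi$ with

$$V_{3-i}=\alpha V_i+\tau(I-\Pi)(QZ_iQ^T),\qquad i=1,2.$$

Define $\hat X_k=X^*+(c/k)(W_i+V_i)$, where $i=1$ for odd $k$ and $i=2$ for even $k$. Lemma 3(2) gives

$$T_{s_k}\hat X_k=X^*+\frac ck\big(W_i+QZ_iQ^T-\sigma_i\Pi\Lambda^*\big)+O(k^{-2}).$$

The first two steps of the algorithm move $\hat X_k$ by $O(k^{-2})$. The last three displays therefore yield $\Phi_k\hat X_k=\hat X_{k+1}+O(k^{-2})$, and so

$$\|X_{k+1}-\hat X_{k+1}\|\le(1-\tau c/k)\|X_k-\hat X_k\|+O(k^{-2}).$$

Lemma 1 proves part 1.

**Step 4. Slowly varying steps.** From now on assume the hypotheses of part 2, and suppose that $\|X_k-X^*\|=O(k^{-\vartheta})$ with $\vartheta>\theta$. By (5), $s_k=O(k^{-\vartheta})$. Lemma 3(1) and convexity of the distance give

$$\operatorname{dist}(X_{k+1},K)\le\big(1-\underline\tau(1-\chi)\big)\operatorname{dist}(X_k,K)+O(s_k).$$

Because $s_{k+1}/s_k\to1$, it follows that $X_k$, and then $\bar X_k$ and $\tilde X_k$, are within $O(s_k)$ of $K$. Denote their projections onto $B$ by $U_k,\bar U_k,\tilde U_k$. By Lemma 3(1), the negative parts of these projections are $O(s_k)$, and $\bar X_k-X_k$ and $\tilde X_k-X_k$ are $o(s_k)$.

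The algorithm can be written as

$$X_{k+1}-X_k=\tau_k(T_{s_k}\tilde X_k-\tilde X_k)+\tau'_k(T_{s'_k}\bar X_k-\bar X_k)+\tau''_k(T_{s''_k}X_k-X_k),\tag{12}$$

where $\tau'_k=\tau_k(1-\beta_k)$ and $\tau''_k=(\alpha_k+\tau'_k)(1-\gamma_k)$ are nonnegative and tend to zero. Put

$$\Lambda_k=(\tilde U_k)_-/s_k,\qquad\Gamma_k=\Pi(\Lambda_k-\Lambda^*).$$

These matrices are bounded, and $(U_k)_-=s_k\Lambda_k+o(s_k)$. By (11) and (12),

$$U_{k+1}-U_k=\tau_ks_k\Gamma_k+o(s_k).$$

Consider

$$\psi_k=\frac{\|(U_k)_-\|^2}{2s_k}+\langle\Lambda^*,U_k-X^*\rangle=O(k^{-\vartheta}).$$

The function $\frac12\|U_-\|^2$ has the $1$-Lipschitz gradient $-U_-$. Replacing $s_{k+1}$ by $s_k$ in the denominator of $\psi_{k+1}$ costs $o(s_k)$. Hence

$$\psi_{k+1}-\psi_k\le-\big(\tau_k-\tfrac12\tau_k^2\big)s_k\|\Gamma_k\|^2+o(s_k).\tag{13}$$

**Step 5. Averages.** Choose $\delta>0$ with $(\vartheta-\delta)/\theta>1+\delta$. Since $\sum s_k=\infty$, there are infinitely many powers of two $N$ for which

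$$S:=\sum_{N\le k<2N}s_k\ge N^{-\delta}.$$

Let $N\to\infty$ through these values, and put $r=N^{\delta-\vartheta}$. Then $N^{-\vartheta}\le\min\{r,rS\}$. All sums over $k$ below run over $N\le k<2N$. Summing (13) gives

$$\sum_ks_k\|\Gamma_k\|^2=o(S).\tag{14}$$

Next put $S'=\sum_k(\tau_ks_k+\tau'_ks'_k+\tau''_ks''_k)\asymp S$ and

$$\bar\Lambda=\frac1{S'}\sum_k\big(\tau_k(\tilde U_k)_-+\tau'_k(\bar U_k)_-+\tau''_k(U_k)_-\big).$$

This matrix is bounded and positive semidefinite. Summing (12) and using (11), we find

$$\Pi(X_{2N}-X_N)=S'\,\Pi(\bar\Lambda-\Lambda^*)+O(SN^{-\vartheta}).$$

Together with (2), this shows that $\operatorname{res}(\bar\Lambda)=O(r)$. Since $S'\bar\Lambda\succeq\underline\tau\sum_ks_k\Lambda_k$, Lemma 5 gives

$$\sum_ks_k\sum_{j\in J}r^{-j/d}Z(\Lambda_k)_{jj}=O(S).\tag{15}$$

**Step 6. The contradiction.** Give the index $k$ the weight $s_k/S$. The indices with $s_k<S/(4N)$ have total weight at most $1/4$. Apply Markov's inequality to (14) and (15), discarding weight at most $1/4$ each time. We obtain an index $k=k(N)$ with

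$$s_k\ge\tfrac14N^{-1-\delta},\qquad\Gamma_k=o(1),\qquad Z(\Lambda_k)_{jj}=O(r^{j/d})\quad(j\in J).$$

By (2), $\operatorname{res}(\Lambda_k)\to0$, so $\Lambda_k\to\Lambda^*$ by Lemma 5. For $q\le j<p$, the matrix $Z=Z(\Lambda_k)=Q^T\Lambda_kQ\succeq0$ satisfies

$$\langle\Lambda_k,QA_jQ^T\rangle=Z_{jj}+2Z_{j^-j^+}=O(r^{j/d}).$$

Lemma 6 therefore applies to $\tilde U_k$ and gives $s_k=O(N^{-(\vartheta-\delta)/\theta})$. This contradicts the choice of $\delta$ and proves part 2. The values of $\omega_1$ and $\omega_2$ now follow from Theorem 1. ∎

## 5 Test examples

The experiments in [6] use the box

$$B_n=\{X=X^T:\ X_{ii}=1,\ |X_{ij}|\le0.1\text{ for }i\ne j\},$$

which contains $I$ and prescribes no off-diagonal entry. All the exponents allowed by Lemma 4 already occur here.

**Theorem 3** *For every rational $\theta\in(1/2,1]$ there are $n$ and $C$ such that $(B_n,C)$ is an instance with exponent $\theta$.*

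*Proof.* For $C=2I$ we have $X(s)=(1+s)I$, so the exponent is $1$. For $\theta<1$ we construct a chain. Let $\mathbf 1$ and $\mathbf J$ denote the vector and matrix of ones. Call an off-diagonal position of a matrix in the box *free* if the entry there has modulus less than $0.1$.

**Step 1. A block of order 96.** Index a matrix $H$ by the nonzero residues modulo $13$. Using Legendre symbols, put $H_{ij}=\left(\frac{i-j}{13}\right)$ for $i\ne j$ and $H_{ii}=\left(\frac i{13}\right)$. Then $H$ is symmetric, its entries are $\pm1$, and $H\mathbf 1=0$. Paley's matrix $\big(\left(\frac{i-j}{13}\right)\big)$ of order $13$ has square $13I-\mathbf J$ [19], so the spectral norm of $H$ is at most $\sqrt{13}+1<5$.

Let $P$ be the cyclic shift matrix of order $4$, and put

$$Y=I_{48}+\tfrac1{12}(\mathbf J_4-I_4)\otimes\mathbf J_{12},\qquad G=\begin{pmatrix}Y&0.1(I+P)\otimes H\\0.1(I+P^T)\otimes H&Y\end{pmatrix}\in B_{96}.$$

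On $\mathbb R^8\otimes\mathbf 1^\perp$, the matrix $G$ differs from the identity by less than $1$ in spectral norm. On $\mathbb R^8\otimes\mathbf 1$, it acts as $\operatorname{diag}(\mathbf J_4,\mathbf J_4)$. Thus $G\succeq0$ and $\dim\ker G=6$.

A symmetric matrix with range in $\ker G$ has the form $M\otimes\mathbf J_{12}$, where the four $4\times4$ blocks of $M$ have zero row and column sums. It vanishes at the free positions of $G$ exactly when the diagonal blocks of $M$ vanish and the upper right block is supported on the entries of $I+P$. That block is then a multiple of $I-P$. Hence these matrices are the multiples of

$$\Omega=\begin{pmatrix}0&I-P\\I-P^T&0\end{pmatrix}\otimes\mathbf J_{12}.$$

The matrix $\Omega$ has three positive and three negative eigenvalues. So $\ker G$ has a basis $g_1,\dots,g_6$ with

$$\Omega=g_1g_1^T+2g_2\odot g_3+g_4g_4^T-g_5g_5^T-g_6g_6^T,$$

where $g_4$ and $g_5$ are eigenvectors for a positive and a negative eigenvalue, respectively.

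**Step 2. The chain.** Let $X^*$ be block diagonal. It has one copy of $G$ for each $q\le j<d$, with associated $\Omega^j$ and $g^j_1,\dots,g^j_6$. It also has one copy of $(12I-\mathbf J_{12})/11$ for each $i\in\{0\}\cup J$, with kernel vector $f_i$. Let $\Pi$ project onto the free positions of $X^*$.

All positions between different blocks are free, and so are all off-diagonal positions of the small blocks. By Step 1, the matrices with range in $\ker X^*$ that are annihilated by $\Pi$ are exactly the combinations of the $\Omega^j$.

Take $f_i$ as column $i$ of $Q$. For the columns indexed by $R\setminus\{0\}$, take

$$g^j_1-f_j,\quad g^j_2-f_{j^-},\quad g^j_3-f_{j^+},\quad g^j_4,\quad g^j_5,\quad g^j_6\qquad(q\le j<d).$$

The matrices $A_j$ defined by $QA_jQ^T=\Omega^j$ then have the form required in (H1).

Start with $Z^*=I_R$. Increasing the diagonal entry belonging to $g^j_4$ raises $\langle QZ^*Q^T,\Omega^j\rangle$ by any desired amount, and increasing the one belonging to $g^j_5$ lowers it. Neither change affects the other values of $j$. We can therefore arrange (H2).

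**Step 3. The data.** Let $M$ agree with $X^*$ at the off-diagonal positions that are not free, and vanish elsewhere. For $C=X^*-\Lambda^*+M$, entrywise clipping gives (8). Lemma 7 completes the proof. ∎

## 6 Conclusions and discussions

For instances of problem (1), Condition 3.2 can give a strictly higher order of convergence than Condition 3.1. The ratio $\omega_2/\omega_1$ is always less than $2$, and it takes every rational value in $(1,2)$. The gain comes from oscillation of the step sizes, and any fixed ratio $\sigma>1$ produces it on a suitable instance. By Theorem 1, relaxation alone cannot improve on the exponent when the three step sizes agree and decrease.

This effect is different from the advantage reported in [6], where the step sizes decrease. The ranking observed there can be reversed when the error itself is measured. Take $n=2$, $B=B_2$, $C=2I$ and an initial off-diagonal entry $0.1$. For the three parameter sets of [6], each iteration multiplies this entry by $1-\tau_ks_k+O(k^{-2})$. It therefore decays like $k^{-0.01}$ for the set satisfying Condition 3.1, and like $k^{-0.008}$ and $k^{-0.0045}$ for the two sets satisfying Condition 3.2.

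All our statements are asymptotic. The instances of Theorem 2 are degenerate by design, depend on $\theta$, $\alpha$ and $\sigma$, and prescribe most entries of the matrix. We do not claim that alternating steps help on typical data, and we leave open whether $\omega_2>\omega_1$ can occur on the box $B_n$ itself.
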